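# Determinant Signs Decide Subject Alignment in MultiView ICA

Claude

*Autonomous unpublished manuscript*

## Abstract

MultiView ICA estimates a shared response by unmixing each subject's recording and averaging the results. The average is meaningful only if the subjects agree on the order, sign and content of the components. We ask which disagreements can survive at a local minimum of the non-convex loss, and find that the only obstruction is one sign per subject. For exchangeable subjects, under a mild condition on their correlation, two subjects agree exactly at a local minimum if and only if the cross-covariance of their outputs has positive determinant. The loss has exponentially many spurious minima, yet a closed-form update aligns all subjects from every initialization. In the original model, with $m$ subjects and the log cosh nonlinearity, every disagreement is a single stretched reflection. This holds at all noise levels if the noise parameter satisfies $\sigma^2\le m$, and the bound is sharp. For Gaussian scale mixture sources we also determine the global minimizers. They switch from exact recovery to pure noise at an explicit threshold $\sigma\sim\kappa_*m$.

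## 1 Introduction

Independent component analysis (ICA) recovers sources up to order and sign. This ambiguity is harmless for one recording. In a group study, however, components must be matched across subjects before they are averaged. With $k$ sources there are $2^kk!$ possible matchings per subject.

Richard et al. [1] address this with MultiView ICA, whose loss pulls the output of every subject towards the group average. They minimize it one subject at a time, starting from separate ICAs matched by the Hungarian algorithm. Their analysis of the loss, like that of its successor [2], concerns stationarity and stability at the true unmixing matrices. It does not say whether the optimization can stop elsewhere, for instance with three sources cyclically permuted in one subject. They also observe that the noise parameter $\sigma$ hardly matters until it is very large, and leave this breakdown unexplained.

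We describe the disagreements that are possible at *all* local minima. One obstruction is evident: continuous descent cannot change the sign of the determinant of an unmixing matrix. Our main result is that there is no other. It requires neither independent sources nor Gaussian or additive noise.

**Contribution** Section 2.1 characterizes alignment at local minima, and Section 2.2 gives an algorithm that needs no matching step. Section 2.3 finds the exact range of $\sigma$ in which the characterization holds at every noise level, and determines the global minimizers. Section 2.4 treats finite samples. Sections 3 and 4 compare with earlier work and apply the results to the settings of [1].

## 2 Local minima of MultiView ICA

**Notation** We write $|W|=|\det W|$. Matrix norms and inner products are those of Frobenius, and $\lambda_1(B)\ge\dots\ge\lambda_k(B)$ are the singular values of $B$. For a vector $y$, $f(y)=\sum_af(y_a)$, and $f'$ acts coordinatewise. Throughout, $m,k\ge2$. The proofs are in Appendices A and B.

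### 2.1 Model, loss and orientation

Subject $i=1,\dots,m$ provides $x^i=A^iz^i\in\mathbb R^k$, with $A^i$ invertible. We assume:

**(E)** The vectors $z^1,\dots,z^m$ are centered, square integrable and exchangeable. The matrices $\Sigma=\mathbb E[z^1z^{1\top}]$ and $C=\mathbb E[z^1z^{2\top}]$ satisfy $0\prec C\prec\Sigma$.

Let $\rho$ be the smallest eigenvalue of $\Sigma^{-1/2}C\Sigma^{-1/2}$. It is observable, being the smallest canonical correlation between two subjects. The following special case, where $\rho=1/(1+\tau^2)$, contains the model of [1] with standardized sources.

**(G)** $z^i=s+n^i$, where $\mathbb Es=0$ and $\mathbb E[ss^\top]=I$. The noises $n^i\sim\mathcal N(0,\tau^2I)$, $\tau>0$, are independent of each other and of $s$.

For invertible unmixing matrices $W^i$, put
$$B^i=W^iA^i,\qquad y^i=W^ix^i=B^iz^i,\qquad \tilde s=\frac1m\sum_iy^i .$$
Up to a constant, the expected loss of [1] is
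$$\mathcal L=-\sum_{i=1}^m\log|B^i|+\frac1{2\sigma^2}\sum_{i=1}^m\mathbb E\|y^i-\tilde s\|^2+\mathbb Ef(\tilde s).\tag{1}$$
The parameter $\sigma>0$ need not equal $\tau$. We take $f$ even and $C^2$ with $0\le f''\le\ell$. The defaults of [1] are $\sigma=1$ and $f=\log\cosh$, for which $\ell=1$.

A point is **stable** if $\nabla\mathcal L=0$ and the Hessian with respect to each single $W^i$ is positive semidefinite. All local minima are stable. So are all points that cannot be locally improved one subject at a time.

A point is **aligned** if $B^1=\dots=B^m$. Subjects $i\ne j$ have the **same orientation** if $\det B^i\det B^j>0$. This can be tested without knowing the $A^i$: since $\mathbb E[y^iy^{j\top}]=B^iCB^{j\top}$, it is equivalent to $\det\mathbb E[y^iy^{j\top}]>0$.

**Proposition 1 (Orientation is the only obstruction).** *Assume (E) and $\ell\sigma^2<m\rho$.*

*(a) At every stable point, $B^i=B^j$ if and only if subjects $i$ and $j$ have the same orientation.*

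*(b) Every global minimizer is aligned.*

*(c) Each of the $2^m$ sign patterns of $(\det B^1,\dots,\det B^m)$ occurs at a local minimum. For the $2^m-2$ non-constant patterns, these minima are not global.*

Part (a) uses only the moments of $z^i,z^j$ and the invariance of the joint law under swapping them. The other subjects may be outliers.

Alignment does not by itself imply separation. On aligned points, (1) is a single-view ICA loss for $\frac1m\sum_iz^i$ with a ridge penalty, and that loss may have its own local minima. Proposition 1 settles the matching of subjects. Separation is the subject of Proposition 4.

### 2.2 An alternate method that aligns from any initialization

Define
$$c_0=\frac{m-1}{m\sigma^2}+\frac{\ell}{m^2},\qquad c_1=\frac{m-1+\rho}{m\sigma^2}.$$
The condition $\ell\sigma^2<m\rho$ is equivalent to $c_0<c_1$.

> **Algorithm 1**
>
> **Input:** whitened data $x^i$, arbitrary invertible matrices $W^i$, and $c\in(c_0,c_1)$.
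>
> Sweep repeatedly over $i=1,\dots,m$:
>
> 1. With the current $y^i$ and $\tilde s$, form $M=W^i-\frac1c\,\mathbb E\big[\big(\frac{y^i-\tilde s}{\sigma^2}+\frac{f'(\tilde s)}m\big)x^{i\top}\big]$.
> 2. Compute a singular value decomposition $M=U\operatorname{diag}(d_a)V^\top$.
> 3. Set $W^i=U\operatorname{diag}\big(\frac12(d_a+\sqrt{d_a^2+4/c})\big)V^\top$.

Steps 2 and 3 are the known proximal map of $-\log|\cdot|$ [7, 12]. This map can change the sign of a determinant, and it turns out to do so whenever alignment requires it.

**Proposition 2 (Global alignment).** *Under the assumptions of Proposition 1, let $B_t$ be the iterate after $t$ sweeps. There is a constant $K_0$, independent of the initialization, such that*
$$\sum_{t\ge1}\Big(\|\nabla\mathcal L(B_t)\|^2+\max_{i,j}\|B_t^i-B_t^j\|^2\Big)\le K_0\big(\mathcal L(B_0)-\min\mathcal L\big).$$
*In particular, every limit point is stationary and aligned.*

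### 2.3 Sharp thresholds for the noise parameter

Under (G), the dependence on $\rho$ can be removed and the disagreements can be described exactly. Call a point **silent** if $\sum_iB^i=0$. At such a point, the estimated shared response $\tilde s$ is independent of $s$.

**Proposition 3 (At most one reflection).** *Assume (G) and $f=\log\cosh$.*

*(a) Let $\sigma^2\le m$, with $\tau>0$ arbitrary. At every stable point, subjects with the same orientation satisfy $B^i=B^j$. Subjects with opposite orientations satisfy*
$$B^j=B^i\big(I-(1+\omega)vv^\top\big)$$
*for some $\omega>0$ and a unit vector $v$ common to all such pairs.*

*(b) Let $\sigma^2>m$, let $k$ be even, and let $\tau^2<\frac m{\sigma^2}\big(1-\frac m{\sigma^2}\big)$. For every source law there is a silent local minimum at which the $B^i$ are pairwise distinct and have the same orientation.*

Thus, for $\sigma^2\le m$, the subjects form at most two groups, whose matrices agree on a hyperplane of source space. In particular, two subjects can never differ by a three-cycle or by two sign errors.

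The global minimum tolerates much larger values of $\sigma$. For $\alpha>0$ and $\beta\ge0$, let
$$\Lambda(\alpha,\beta)=\min_{x>0}\big(-\log x+\tfrac12\alpha x^2+\beta x\big).$$
This function is continuous, strictly increasing in each argument, and unbounded in $\beta$. Hence there is a unique $\kappa_*>0$ with
$$\Lambda\big(\tau^2,\kappa_*\mathbb E|s_1|\big)=\Lambda(1+\tau^2,0).\tag{2}$$

**Proposition 4 (Exact recovery or pure noise).** *Assume (G) and $f=\log\cosh$. Let $s_j=\sqrt{V_j}\,g_j$, where the $V_j\ge0$ are i.i.d. and non-constant, and the $g_j$ are i.i.d. standard normal and independent of the $V_j$.*

*(a) If $\sigma^2\le m$, there is $r>0$ such that the global minimizers are exactly the points $W^i=rP(A^i)^{-1}$, where $P$ is a signed permutation matrix common to all subjects.*

*(b) Fix $k$, $\tau$ and the source law, and let $m\to\infty$ with $\sigma/m\to\kappa<\infty$. If $\kappa<\kappa_*$, the conclusion of (a) holds for all large $m$. If $\kappa>\kappa_*$ and $k$ is even, every global minimizer is silent for all large $m$.*

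### 2.4 Finite samples

Let $\hat{\mathcal L}$ be (1) with expectations replaced by averages over $n$ i.i.d. samples. Here $m$ and $k$ are fixed.

**Proposition 5 (Alignment of empirical minima).** *Under the assumptions of Proposition 1, suppose $\mathbb E\|z^1\|^4<\infty$ and fix $c\in(c_0,c_1)$. There are random variables $\varepsilon_n=O_P(n^{-1/2})$ such that, with probability tending to one, $\|B^i-B^j\|\le\varepsilon_n$ holds*

- *at every stable point of $\hat{\mathcal L}$, for all pairs with the same orientation;*
- *at every limit point of Algorithm 1 run on the sample, for all pairs and all initializations.*

## 3 Related Work

**Multi-view ICA** Identifiability is known for the model of [1] and for extensions with subject-specific noise or individual sources [2, 3, 4]. Identifiability determines the global optimum of a correctly specified likelihood. For misspecified losses, [1] proves stationarity of the rescaled truth and studies its stability, and [2] states the existence of a local minimum there. We know of no earlier description of the other local minima of (1), or of its global minimizers under misspecification.

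**Independent vector analysis** Anderson et al. [5] characterize when globally optimal solutions share one permutation across datasets. Itahashi and Matsuoka [6] study when separating solutions with mismatched permutations are local minima. Cosserat et al. [7] give a proximal alternating method for the Gaussian case that converges to a critical point. For the loss (1), our results cover non-separating stable points too, and show that the limit points of such a method are aligned.

**Synchronization** The closest landscape result is that of Sarlette and Sepulchre [8, Propositions 3 and 6]: all local maxima of $\|\sum_iO_i\|^2$ on $SO(k)^m$ are synchronized. We follow their plan of turning local optimality for one agent into a global inequality. Their objective is linear in each agent and their manifold is compact. Here the matrices range over $GL(k)$, and the coupling is a nonlinear function of noisy data. Recent guarantees for noisy orthogonal synchronization [9, 10] allow more general interactions, but relax the rank to at least $k+2$. We use no relaxation.

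**Borrowed tools** The sign correction in Lemma 1 is that of the rotation-constrained Procrustes problem [11]. The swap in Lemma 2 is an exchangeable-pair argument in the style of Stein. The descent estimate for Algorithm 1 is standard [13]. The concavity argument for Gaussian scale mixtures follows [14, 15].

## 4 Examples

We report no simulations. The following are consequences of the propositions.

**The synthetic experiment of [1]** Here $m=10$, $k=15$ and $\sigma=1$. The sources are Laplace, hence Gaussian scale mixtures. At every noise level, the global minimizers of the expected loss are the true solutions, and every local minimum has at most one reflected direction. There are at least $511$ spurious minima up to common signed permutations, by the coercivity shown in Appendix A. Independent Gaussian initial matrices share one orientation with probability $1/512$. In all other cases, continuous descent cannot reach the truth.

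**Large groups** With $m=200$, as in the Cam-CAN study of [1], and the default loss, Proposition 1 requires only (E) and $\rho>0.005$.

**Breakdown in $\sigma$** For unit-variance Laplace sources and $\tau=1$, equation (2) gives $\kappa_*\approx0.54$. In large groups, the global minimum therefore stays correct up to $\sigma\approx0.54\,m$. This offers an explanation for the long plateau reported in [1].

## 5 Conclusion

At the local minima of MultiView ICA, matching components across subjects reduces to matching determinant signs. These signs are observable, and a proximal update corrects them automatically. The noise parameter has two critical scales: silent local minima become possible beyond $\sqrt m$, and become global at order $m$.

Our assumptions exclude fixed subject-specific noise levels, as in [2, 3]. The sharpness statements are proved for even $k$ only, and we do not classify the single-view minima that remain after alignment.

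# APPENDIX

## A Two inequalities

### A.1 Preliminaries

In Appendix A and in the proofs of Propositions 1, 2 and 5, we replace $z^i$ by $\Sigma^{-1/2}z^i$ and $B^i$ by $B^i\Sigma^{1/2}$. This changes $\mathcal L$ by a constant and gives $\Sigma=I$ and $C\succeq\rho I$.

Write $\mathcal L=-\sum_i\log|B^i|+R$ and $\psi(x)=\frac m{2\sigma^2}x^2-f(x)$. Then
$$R=\frac1{2\sigma^2}\sum_i\|B^i\|^2-\mathbb E\psi(\tilde s),\qquad G^i:=\nabla_iR=\frac{B^i}{\sigma^2}-\frac1m\mathbb E[\psi'(\tilde s)z^{i\top}],$$
and $\nabla_i\mathcal L=G^i-(B^i)^{-\top}$. Since $f''$ is bounded and continuous, $R$ is $C^2$ with a globally Lipschitz gradient. In a single block,
$$\nabla_i^2R[E,E]=\frac{m-1}{m\sigma^2}\mathbb E\|Ez^i\|^2+\frac1{m^2}\sum_a\mathbb E\big[f''(\tilde s_a)(Ez^i)_a^2\big]\le c_0\,\mathbb E\|Ez^i\|^2=c_0\|E\|^2.\tag{3}$$

With $\bar B=\frac1m\sum_iB^i$, expanding the squares gives
$$\sum_i\mathbb E\|y^i-\tilde s\|^2=\frac{m-1}m\sum_i\big\|B^i(\Sigma-C)^{1/2}\big\|^2+\sum_i\big\|(B^i-\bar B)C^{1/2}\big\|^2.\tag{4}$$
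This quadratic form is positive definite, and $f\ge f(0)$. Hence, for every $\sigma$, the sublevel sets of $\mathcal L$ are compact subsets of $GL(k)^m$.

For an invertible matrix with singular value decomposition $B=\sum_a\lambda_au_av_a^\top$, we use the test direction $\Omega=u_kv_{k-1}^\top-u_{k-1}v_k^\top$. It satisfies
$$\|\Omega\|^2=2,\qquad-\frac{d^2}{dt^2}\log|B+t\Omega|\Big|_{t=0}=\operatorname{tr}\big((B^{-1}\Omega)^2\big)=-\frac2{\lambda_{k-1}\lambda_k}.\tag{5}$$

### A.2 A global bound on the log-determinant

**Lemma 1.** *Let $B,X$ be invertible and $c>0$. Suppose that either*

*(i) $c\,\lambda_k(B)^2\ge1$, or*

*(ii) $c\,\lambda_{k-1}(B)\lambda_k(B)\ge1$ and $\det B\det X>0$.*

*Then*
$$\log|X|\le\log|B|+\langle B^{-\top},X-B\rangle+\frac c2\|X-B\|^2.\tag{6}$$

*Proof.* Rescale both matrices by $\sqrt c$ and multiply them by common orthogonal matrices on each side. We may then assume $c=1$ and $B=\operatorname{diag}(\lambda_a)$. Put $h_a=\lambda_a-1/\lambda_a$, a non-increasing sequence. Inequality (6) states that $\Phi(X)\ge\Phi(B)$, where
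$$\Phi(X)=-\log|X|+\tfrac12\|X\|^2-\sum_ah_aX_{aa}.$$

Let $x_a=\lambda_a(X)$. We claim that $\sum_ah_aX_{aa}\le\sum_ah_ax_a$. If $\lambda_k\ge1$, all $h_a$ are non-negative, and this is von Neumann's trace inequality.

Otherwise (ii) holds. Then $\det X>0$, $h_k<0$, and $h_{k-1}\ge|h_k|$ because $\lambda_{k-1}\ge1/\lambda_k$. With $J=\operatorname{diag}(1,\dots,1,-1)$,
$$\operatorname{diag}(h_a)=|h_k|J+\operatorname{diag}(h_1-|h_k|,\dots,h_{k-1}-|h_k|,0).$$
Von Neumann's inequality handles the second term. For the first, a singular value decomposition of $X$ gives $\operatorname{tr}(JX)=\sum_aO_{aa}x_a$, where $O$ is orthogonal with determinant $-1$. Such an $O$ has eigenvalue $-1$, so $\operatorname{tr}O\le k-2$. Therefore $\sum_a(1-O_{aa})x_a\ge2x_k$, that is,
$$\operatorname{tr}(JX)\le x_1+\dots+x_{k-1}-x_k .$$
This proves the claim.

Consequently $\Phi(X)\ge\sum_a(-\log x_a+\frac12x_a^2-h_ax_a)$. Each summand is convex in $x_a>0$ and has zero derivative at $\lambda_a$. The sum is thus at least $\Phi(B)$. ∎

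### A.3 Swapping two subjects

**Lemma 2.** *Assume (E). If (6) holds for $(B,X)=(B^i,B^j)$ and for $(B,X)=(B^j,B^i)$, with the same $c<c_1$, then*
$$\|B^i-B^j\|\le\frac{\|\nabla_i\mathcal L-\nabla_j\mathcal L\|}{c_1-c}.$$

*Proof.* Let $N=B^i-B^j$. Adding the two instances of (6) gives
$$\big\langle(B^i)^{-\top}-(B^j)^{-\top},N\big\rangle\le c\|N\|^2.\tag{7}$$

Put $\delta=\frac1mN(z^i-z^j)$. Swapping $z^i$ and $z^j$ preserves the joint law and sends $(\tilde s,\delta)$ to $(\tilde s-\delta,-\delta)$. Since $\psi''\le m/\sigma^2$,
$$\mathbb E\langle\psi'(\tilde s),\delta\rangle=\tfrac12\mathbb E\langle\psi'(\tilde s)-\psi'(\tilde s-\delta),\delta\rangle\le\frac m{2\sigma^2}\mathbb E\|\delta\|^2\le\frac{1-\rho}{m\sigma^2}\|N\|^2.$$
The last step uses $\operatorname{Cov}(z^i-z^j)=2(I-C)$. Hence
$$\langle G^i-G^j,N\rangle=\frac{\|N\|^2}{\sigma^2}-\mathbb E\langle\psi'(\tilde s),\delta\rangle\ge c_1\|N\|^2.$$
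Subtract (7) and apply the Cauchy–Schwarz inequality. ∎

## B Proofs of Section 2

### B.1 Proof of Proposition 1

(a) At a stable point, (3) and (5) give $c_0\lambda_{k-1}(B^i)\lambda_k(B^i)\ge1$ for every $i$. If $i$ and $j$ have the same orientation, Lemma 1(ii) applies in both directions with $c=c_0<c_1$. The gradients vanish, so Lemma 2 gives $B^i=B^j$. The converse is immediate.

(b) At a global minimizer, replace $B^i=\sum_a\lambda_au_av_a^\top$ by $B^i-2\lambda_ku_kv_k^\top$. This preserves $|B^i|$. By (3) and $G^i=(B^i)^{-\top}$, the change in the loss is at most $-2+2c_0\lambda_k^2$. Minimality forces $c_0\lambda_k^2\ge1$ for every $i$. Lemmas 1(i) and 2 now apply to all pairs.

(c) Each sign pattern defines a non-empty open and closed subset of $GL(k)^m$. By compactness of the sublevel sets, $\mathcal L$ attains its minimum on this subset, and the minimizer is a local minimum. For a non-constant pattern it is not aligned, so by (b) it is not global. ∎

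### B.2 Proof of Proposition 2

After whitening, each $A^i$ is orthogonal. We may therefore write the update in terms of $B^i$, with $M=B^i-G^i/c$. The new matrix $B^i_+$ satisfies
$$c\,\lambda_k(B_+^i)^2\ge1,\qquad(B_+^i)^{-\top}=c(B_+^i-M)=G^i+c(B_+^i-B^i).\tag{8}$$
By Lemma 1(i), it minimizes $X\mapsto-\log|X|+\langle G^i,X\rangle+\frac c2\|X-B^i\|^2$. Comparing with $X=B^i$ and using (3), the update lowers $\mathcal L$ by at least $\frac{c-c_0}2\|B^i_+-B^i\|^2$. Thus
$$\sum_{t\ge1}\|B_t-B_{t-1}\|^2\le\frac2{c-c_0}\big(\mathcal L(B_0)-\min\mathcal L\big).$$

The identity in (8) and the Lipschitz continuity of $G^i$ bound $\|\nabla\mathcal L(B_t)\|$ by a constant times $\|B_t-B_{t-1}\|$. For $t\ge1$, the inequality in (8) holds for all subjects. Lemmas 1(i) and 2 then give
$$\|B^i_t-B^j_t\|\le\frac{2\|\nabla\mathcal L(B_t)\|}{c_1-c}.$$
Squaring and summing over $t$ completes the proof. ∎

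### B.3 Proof of Proposition 3

We return to the coordinates of (G). Let $b_a^i$ be row $a$ of $B^i$, and put
$$\bar b_a=\frac1m\sum_ib_a^i,\qquad q_a=\frac1m\sum_i\|b^i_a\|^2\ge\|\bar b_a\|^2.$$
Then $\tilde s_a=\bar b_a\cdot s+\zeta_a$, where $\zeta_a\sim\mathcal N(0,\tau^2q_a/m)$ is independent of $s$. Moreover,
$$\sum_i\mathbb E(y_a^i-\tilde s_a)^2=\big(m+(m-1)\tau^2\big)q_a-m\|\bar b_a\|^2.\tag{9}$$

**Proof of (a).** Let $\theta=m/\sigma^2\ge1$ and $S=f''=1-\tanh^2$. Then
$$\tanh^2\le\psi''=\theta-S\le\theta,\qquad\psi'''=2S\tanh,\qquad\psi''''=6S^2-4S.$$
Fix a stable point and put $\mu_a=(\mathbb ES(\tilde s_a)^2)^{1/2}$. Since $\tilde s_a$ has a density, $\mu_a<1$. Also $\mu_a^2\le\mathbb ES(\tilde s_a)\le\mu_a$.

*Step 1: all subjects solve the same equation.* The loss is
$$\mathcal L=\sum_i\Big(-\log|B^i|+\frac{1+\tau^2}{2\sigma^2}\|B^i\|^2\Big)-\mathbb E\psi(\tilde s).$$
Gaussian integration by parts in $n^i$ turns $\nabla_i\mathcal L=0$ into
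$$DB^i-(B^i)^{-\top}=K,\qquad K=\frac1m\mathbb E[\psi'(\tilde s)s^\top],$$
where $D$ is diagonal with entries $D_a=\frac{1+\tau^2}{\sigma^2}-\frac{\tau^2}{m^2}\mathbb E\psi''(\tilde s_a)$. Neither $D$ nor $K$ depends on $i$. We have
$$m^2D_a=m\theta+\tau^2\big((m-1)\theta+\mathbb ES(\tilde s_a)\big)\ge m+\tau^2(1+\mu_a^2)\ge2\tau\sqrt{m(1+\mu_a^2)}.\tag{10}$$
With $Y^i=D^{1/2}B^i$ and $H=D^{-1/2}K$, the equation becomes
$$Y^i-(Y^i)^{-\top}=H\quad\text{for all }i.\tag{11}$$

Next, rescale row $a$ of all the $B^i$ together. Stationarity gives
$$\sigma^{-2}\sum_i\mathbb E(y_a^i-\tilde s_a)^2+\mathbb E[\tilde s_a\tanh\tilde s_a]=m.$$
By (9), this implies $(m-1)\tau^2\|\bar b_a\|^2\le m\sigma^2$. Hence
$$\theta\|\bar b_a\|^2\le\frac{m^2}{(m-1)\tau^2}\le\frac{2m}{\tau^2}.\tag{12}$$

*Step 2: each $Y^i$ satisfies $\lambda_{k-1}\lambda_k>1$.* Write $Y^i=\sum_a\lambda_au_av_a^\top$, and suppose that $p=\lambda_{k-1}\lambda_k\le1$. Take $\Omega$ as in (5) for $Y^i$, and perturb $B^i$ in the direction $E=D^{-1/2}\Omega$. Denote the rows of $E$ by $e_a$, and put
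$$X_a=\frac{e_a\cdot s}m,\qquad t_a=\operatorname{Cov}\Big(\zeta_a,\frac{e_a\cdot n^i}m\Big)=\frac{\tau^2}{m^2}\,e_a\cdot b_a^i,\qquad Q_a=\mathbb E[\psi''(\tilde s_a)X_a^2].$$
Gaussian integration by parts, conditionally on $s$, gives
$$\mathbb E\Big[\psi''(\tilde s_a)\Big(X_a+\frac{e_a\cdot n^i}m\Big)^2\Big]=\frac{\tau^2\|e_a\|^2}{m^2}\mathbb E\psi''(\tilde s_a)+T_a,$$
where
$$T_a=Q_a+2t_a\mathbb E[\psi'''(\tilde s_a)X_a]+t_a^2\,\mathbb E\psi''''(\tilde s_a).$$
By (5) and the definition of $D$,
$$\nabla_i^2\mathcal L[E,E]=2-\frac2p-\sum_aT_a\le-\sum_aT_a .$$
Rows with $e_a=0$ have $T_a=0$. To contradict stability, it suffices to prove that $T_a>0$ whenever $e_a\ne0$. For such a row $Q_a>0$, because $\psi''(\tilde s_a)>0$ almost surely and $\mathbb EX_a^2>0$.

We first bound $t_a$. By (11), $H=\sum_ah_au_av_a^\top$ with $h_a=\lambda_a-1/\lambda_a$. The diagonal entries of $\Omega Y^{i\top}$ and $\Omega H^\top$ are
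$$D_a\,e_a\cdot b_a^i=(\lambda_{k-1}-\lambda_k)(u_k)_a(u_{k-1})_a,\qquad\mathbb E[\psi'(\tilde s_a)X_a]=(h_{k-1}-h_k)(u_k)_a(u_{k-1})_a.$$
Since $h_{k-1}-h_k=(1+1/p)(\lambda_{k-1}-\lambda_k)$ and $p\le1$,
$$|t_a|\le\frac{\tau^2}{2m^2D_a}\big|\mathbb E[\psi'(\tilde s_a)X_a]\big|.\tag{13}$$

Let $\gamma(w)=\mathbb E\psi'(w+\zeta_a)$, an odd function with $0<\gamma'\le\theta$. The function $\theta-\gamma'$ is the convolution of $S$ with a centered Gaussian density. Both factors are even and unimodal, so $\gamma'$ is even and non-decreasing in $|w|$. It follows that $|\gamma(w)|\le|w|\gamma'(w)$. Taking $w=\bar b_a\cdot s$ and using Cauchy–Schwarz,
$$\big(\mathbb E[\psi'(\tilde s_a)X_a]\big)^2=\big(\mathbb E[\gamma(w)X_a]\big)^2\le\mathbb E[\gamma'(w)w^2]\;\mathbb E[\gamma'(w)X_a^2]\le\theta\|\bar b_a\|^2Q_a .$$
Combining this with (10), (12) and (13),
$$\eta^2:=\frac{t_a^2}{Q_a}\le\frac{\tau^4}{16m\tau^2(1+\mu_a^2)}\cdot\frac{2m}{\tau^2}=\frac1{8(1+\mu_a^2)}.$$

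Write $\mu=\mu_a$ and take $\eta\ge0$. Cauchy–Schwarz and $\tanh^2\le\psi''$ give $|\mathbb E[\psi'''(\tilde s_a)X_a]|\le2\mu\sqrt{Q_a}$. Also $\mathbb E\psi''''(\tilde s_a)\ge6\mu^2-4\mu$. Therefore
$$\frac{T_a}{Q_a}\ge1-4\eta\mu+\eta^2(6\mu^2-4\mu),\qquad\text{where}\quad4\eta\mu\le\sqrt{\frac{2\mu^2}{1+\mu^2}}<1 .$$
If $\mu\ge2/3$, the last term of the lower bound is non-negative, so $T_a>0$. If $\mu<2/3$, then $4\eta\mu\le\sqrt{8/13}<4/5$ and $\eta^2(4\mu-6\mu^2)\le\frac18\cdot\frac23$, so again $T_a>0$. This proves Step 2.

*Step 3: equation (11) has at most two admissible solutions.* For each subject, $H=\sum_ah_au_av_a^\top$, and Step 2 gives $h_{k-1}+h_k>0$. Thus $h_1,\dots,h_{k-1},|h_k|$ are the ordered singular values of $H$. Moreover $\lambda_a=\phi(h_a)$, where $\phi(h)=\frac12(h+\sqrt{h^2+4})$.

Suppose that $h_k>0$ for every subject. Then $H$ is invertible, and each $Y^i$ is obtained by applying $\phi$ to its singular values. The result does not depend on the chosen decomposition, so all $Y^i$ coincide.

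Otherwise some subject has $-h_{k-1}<h_k\le0$, so the smallest singular value $h$ of $H$ is simple. Fix corresponding left and right singular vectors $u,v$. The matrix $Y_0=\sum_{a<k}\phi(h_a)u_av_a^\top$ depends only on $H$, and
$$Y^i=Y_0+\xi_i\,uv^\top,\qquad\xi_i-1/\xi_i=h .$$
The equation for $\xi_i$ has one positive and one negative root, and the two roots give opposite orientations. If $\xi_i\ne\xi_j$, then $Y^j=Y^i(I-(1+\omega)vv^\top)$ with $\omega=-\xi_j/\xi_i>0$. Multiplying on the left by $D^{-1/2}$ proves (a).

**Proof of (b).** With $g$ standard normal and independent of $s$, define
$$\mathcal J(b,q)=-\frac m2\log q+\frac{(m+(m-1)\tau^2)q-m\|b\|^2}{2\sigma^2}+\mathbb Ef\big(b\cdot s+\tau\sqrt{q/m}\,g\big).$$
Hadamard's inequality and the concavity of the logarithm give $\sum_i\log|B^i|\le\frac m2\sum_a\log q_a$. With (9), this yields, for every $\sigma$,
$$\mathcal L\ge\sum_a\mathcal J(\bar b_a,q_a).\tag{14}$$
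Equality holds whenever $B^i=\sqrt q\,O_i$ with a common $q$ and orthogonal matrices $O_i$.

The function $\mathcal J_0(q)=\mathcal J(0,q)$ is strictly convex and coercive in $\sqrt q\in(0,\infty)$. It is increasing for $q\ge\sigma^2$, so its minimizer satisfies $q^{(0)}\le\sigma^2$.

Let $O_i$ consist of $k/2$ diagonal blocks, each a rotation by $2\pi i/m$, and set $B^i=\sqrt{q^{(0)}}O_i$. These matrices are distinct, have positive determinant and sum to zero. Their loss is $k\min\mathcal J_0$.

We have $\nabla_b\mathcal J(0,q)=0$ for every $q$. Since $S(x)\ge1-x^2$, the assumption on $\tau$ gives
$$\nabla_b^2\mathcal J(0,q^{(0)})\succeq\Big(1-\frac{\tau^2\sigma^2}m-\frac m{\sigma^2}\Big)I\succ0 .$$
This Hessian is continuous in $(b,q)$. Hence $\mathcal J(b,q)\ge\mathcal J_0(q)\ge\min\mathcal J_0$ near $(0,q^{(0)})$. By (14), the constructed point is a local minimum. ∎

### B.4 Proof of Proposition 4

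Let $F(u)=\mathbb Ef(\sqrt u\,g)$. The derivative of $u\mapsto\log\cosh\sqrt u$ is $\tanh(\sqrt u)/(2\sqrt u)$, which decreases strictly from $1/2$. Thus $F$ is strictly concave, and $F'<1/2$ on $(0,\infty)$.

For $\|b\|^2\le q$, put $p_j=b_j^2/q$ for $j\ge1$, $p_0=1-\sum_{j\ge1}p_j$ and $V_0=0$. Conditioning on the $V_j$, the last term of $\mathcal J(b,q)$ equals
$$\mathbb EF\Big(\sum_{j=0}^kp_j\,q\,(V_j+\tau^2/m)\Big).$$
Let $\mathcal J_1(q)$ be the value of $\mathcal J(b,q)$ at $b=(\sqrt q,0,\dots,0)$. By concavity of $F$,
$$\mathcal J(b,q)\ge p_0\mathcal J_0(q)+(1-p_0)\mathcal J_1(q).\tag{15}$$
No two of $V_0,\dots,V_k$ are almost surely equal, so equality requires that one weight be $1$. Like $\mathcal J_0$, the function $\mathcal J_1$ is strictly convex and coercive in $\sqrt q$. Denote its minimizer by $r^2$.

Suppose that $\min\mathcal J_1<\min\mathcal J_0$. Then (14) and (15) give $\mathcal L\ge k\min\mathcal J_1$, with equality at $B^i=rP$. Conversely, equality forces $q_a=r^2$ and forces $\bar b_a/r$ to be a signed coordinate vector. Then $\|\bar b_a\|^2=q_a$, so $b^i_a=\bar b_a$ for all $i$. Invertibility gives $B^i=rP$.

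Suppose instead that $\min\mathcal J_0<\min\mathcal J_1$ and that $k$ is even. Then $\mathcal L\ge k\min\mathcal J_0$, and the rotations constructed in B.3 attain this bound. Equality forces $p_0=1$ in every row, so every global minimizer is silent.

It remains to compare the two minima.

(a) Since $\mathbb EV_1=1$ and $F'<1/2$, for every $q>0$ we have
$$\mathcal J_1(q)-\mathcal J_0(q)<-\frac{mq}{2\sigma^2}+\frac q2\le0 .$$
Evaluating at $q^{(0)}$ gives $\min\mathcal J_1<\min\mathcal J_0$.

(b) Substitute $q=\sigma^2x^2$ and use $0\le|w|-f(w)\le\log2$. This gives
$$\frac{\min\mathcal J_1}m+\log\sigma=\Lambda\Big(\frac{m-1}m\tau^2,\ \frac\sigma m\,\mathbb E\Big|s_1+\frac{\tau g}{\sqrt m}\Big|\Big)+O(1/m)\ \longrightarrow\ \Lambda(\tau^2,\kappa\mathbb E|s_1|),$$
$$\frac{\min\mathcal J_0}m+\log\sigma=\Lambda\Big(1+\frac{m-1}m\tau^2,\ \frac\sigma m\,\mathbb E\Big|\frac{\tau g}{\sqrt m}\Big|\Big)+O(1/m)\ \longrightarrow\ \Lambda(1+\tau^2,0).$$
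By (2), the first limit is smaller than the second if $\kappa<\kappa_*$, and larger if $\kappa>\kappa_*$. ∎

### B.5 Proof of Proposition 5

Normalize so that $\Sigma=I$, and fix $c'\in(c,c_1)$. Write $\hat{\mathbb E}$ for the sample average and $\hat\Sigma_i=\hat{\mathbb E}[z^iz^{i\top}]$. By the law of large numbers and (4), there is $\alpha>0$ such that, with probability tending to one,
$$c\,\hat\Sigma_i\preceq c'I\quad\text{for all }i,\qquad\sum_i\hat{\mathbb E}\|y^i-\tilde s\|^2\ge\alpha\sum_i\|B^i\|^2\quad\text{for all }B.$$
We work on this event.

At a stationary point of $\hat{\mathcal L}$, rescaling all matrices together gives
$$\sigma^{-2}\sum_i\hat{\mathbb E}\|y^i-\tilde s\|^2+\hat{\mathbb E}\langle f'(\tilde s),\tilde s\rangle=mk.$$
The second term is non-negative because $f$ is even and convex. All stationary points therefore lie in the fixed ball $\mathcal B=\{\sum_i\|B^i\|^2\le mk\sigma^2/\alpha\}$.

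The gradient $G^i$ is the expectation of $\big(\frac{y^i-\tilde s}{\sigma^2}+\frac{f'(\tilde s)}m\big)z^{i\top}$. Let $\hat G^i$ be the sample average of this integrand. The integrand vanishes at $B=0$ and is Lipschitz in $B$, with a square-integrable constant proportional to $\sum_j\|z^j\|^2$. A family indexed by a bounded Euclidean set and having a square-integrable Lipschitz constant is Donsker [16, Example 19.7]. Hence
$$\varepsilon_n:=\frac2{c'-c}\max_i\sup_{\mathcal B}\|\hat G^i-G^i\|=O_P(n^{-1/2}).$$
Multiply $\varepsilon_n$ by the constant $(c'-c)/(c_1-c')$. Since $\nabla_i\mathcal L=G^i-\hat G^i$ at every stationary point of $\hat{\mathcal L}$, Lemma 2 then gives $\|B^i-B^j\|\le\varepsilon_n$ there, provided (6) holds in both directions with constant $c'$. We check this in the two cases.

At a stable point, the empirical version of (3) bounds the block Hessian of the empirical $R$ by $c'\|E\|^2$. By (5), $c'\lambda_{k-1}(B^i)\lambda_k(B^i)\ge1$. Lemma 1(ii) then applies to pairs with the same orientation.

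For Algorithm 1 run on the empirically whitened sample, the descent and gradient estimates of B.2 remain valid, since they do not use exchangeability. Its limit points are therefore stationary for $\hat{\mathcal L}$. Step 3 of the algorithm ensures $I\preceq cB^i\hat\Sigma_iB^{i\top}\preceq c'B^iB^{i\top}$. Lemma 1(i) then applies to all pairs. ∎
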